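# Finding the Center of Conflict: Equilibrium Selection and a Dimension Threshold in Harmonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic games often have a continuum of Nash equilibria, which extrapolated Follow-the-Regularized-Leader (FTRL+) is known to approach. We ask which of these equilibria is learned, and find that the answer depends on the dimension $d$ of the strategy space. Suppose that each player accounts for less than half of this dimension. If $d\ge6$, then in almost every harmonic game, and from almost every initial condition, FTRL+ with step-sizes of order $t^{-p}$, $0<p\le1/2$, converges to the *harmonic center*. With a small constant step-size $\gamma$, and fixed or adaptive learning rates, play converges linearly to the center when $d$ is even, and to an equilibrium within $\mathcal O(\gamma)$ of it when $d$ is odd. For constant step-sizes the threshold is sharp: whenever $d\le5$, an open set of games has attracting equilibria that stay away from the center, however small the step-size.

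## 1 Introduction

**Background.** Harmonic games are the complement of potential games in the decomposition of Candogan et al. [3] and Abdou et al. [1], and they serve as a model of conflict among any number of players. Each has a distinguished totally mixed equilibrium, its *harmonic center*, but it may have many others. Legacci, Mertikopoulos and Pradelski [11] showed that, in odd dimension, every sphere in a foliation around the center carries an equilibrium. Building on [10], they also proved that an adaptive version of FTRL+ converges to the set of equilibria.

These two results leave the outcome of learning undetermined. The center is defined through weights that no player observes, and every other totally mixed equilibrium is also a rest point of the algorithm. We therefore ask: *can uncoupled learners tell the center apart from the rest of the Nash continuum?*

**Our contributions in the context of related work.** We consider formats in which each player accounts for less than half of the dimension $d$, and we show the following.

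1. Generically, the totally mixed equilibria other than the center form a smooth curve. If $d\ge6$, all of them are linearly unstable (Theorem 1).
2. If $d\ge6$, FTRL+ with slowly vanishing step-sizes selects the center from almost every initial condition (Theorem 2). This holds even in odd dimension, where the center is not isolated.
3. With a small constant step-size $\gamma$, the limit is the center in even dimension $d\ge6$, and lies within $\mathcal O(\gamma)$ of it in odd dimension $d\ge7$ (Theorem 3).
4. In the last statement, neither the threshold nor the order $\gamma$ can be improved (Theorem 4).

For example, with $N\ge3$ players and $K$ actions each, small constant steps generically single out the center, up to $\mathcal O(\gamma)$, if and only if $K\ge3$ or $N\ge6$. The $2\times2\times2$ games pictured in [11] lie below the threshold.

The closest result is due to Lazarsfeld et al. [9]. They prove linear convergence to the Bregman projection of the initial point onto the set of centers. Their hypothesis is that the Jacobian of the game, restricted to the span of its payoff vectors, is nonsingular at every reachable equilibrium. This covers all polymatrix harmonic games. For generic games in our formats, however, it forces $d$ to be even and the center to be the only totally mixed equilibrium (Remark A.1). Zhou, Dong and Wang [15] obtain convergence to a point when the Nash set is discrete. Neither result applies to a generic game with a continuum of equilibria.

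We borrow several ideas. It is classical that a zero trace leaves a purely imaginary spectrum as the only way for a mixed equilibrium to be stable [8, 13, 14]. Our use of Sard's theorem follows Harsanyi [7]. Avoidance of unstable rest points is known for optimistic methods [4] and for vanishing step-sizes [12], and our estimate of the volume trapped near a saddle is an elementary relative of the Bowen–Ruelle volume lemma [2]. The new ingredients are a codimension count inside the class of harmonic games, and a comparison of volume loss with energy loss that rules out attraction to heteroclinic cycles.

## 2 Basic definitions

We consider finite games with players $i=1,\dots,N$, where player $i$ has $K_i\ge2$ actions and mixed strategy simplex $\mathcal X_i$. Put
$$d_i=K_i-1,\qquad d=\textstyle\sum_id_i,\qquad \mathcal X=\prod_i\mathcal X_i,\qquad \mathcal Z=\prod_i\mathcal Z_i,$$
where $\mathcal Z_i\subset\mathbb R^{K_i}$ consists of the vectors whose entries sum to zero. All norms are Euclidean.

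Let $v_i(x)$ be the vector of payoffs of player $i$'s actions against $x_{-i}$. We subtract its mean, which gives a strategically equivalent game with $v_i(x)\in\mathcal Z_i$. The set of totally mixed Nash equilibria is then
$$\mathcal E=\{x\in\operatorname{ri}\mathcal X:v(x)=0\}.$$

By [11, Prop. A.1], a game is *harmonic* exactly when there are masses $m_i>0$ and a *center* $q\in\operatorname{ri}\mathcal X$ such that
$$\sum_im_i\langle v_i(x),x_i-q_i\rangle=0\qquad\text{for all }x\in\mathcal X.\tag{1}$$
We fix $m$ and $q$ arbitrarily and let $\mathcal H$ be the vector space of normalized games that satisfy (1). "Almost every game" refers to Lebesgue measure on $\mathcal H$.

**Definition 1.** The format $(K_1,\dots,K_N)$ is *balanced* if $d_i<d/2$ for all $i$.

We assume throughout that the format is balanced. This implies $N\ge3$, and it holds whenever $N\ge3$ and all players have equally many actions.

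We also fix regularizers $h_i$ that are continuous and strongly convex on $\mathcal X_i$, steep at its boundary, and real analytic on $\operatorname{ri}\mathcal X_i$. Negative entropy is the standard example. With $h=\sum_ih_i$, the mirror map
$$Q(\theta)=\operatorname*{arg\,max}_{x\in\mathcal X}\{\langle\theta,x\rangle-h(x)\}$$
is a Lipschitz analytic diffeomorphism from $\mathcal Z$ onto $\operatorname{ri}\mathcal X$. The field $V=v\circ Q$ is bounded, and $L>0$ denotes a Lipschitz constant for it.

## 3 Generic harmonic games and their equilibria

A vector of learning rates $\eta\in(0,\infty)^N$ acts on $\mathcal Z$ block by block. At $x=Q(\theta)$, define the *Jacobian* and the *energy*
$$J_\eta(x)=\eta\,DV(\theta),\qquad E_\eta(x)=\sum_i\frac{m_i}{\eta_i}D_i(q_i,x_i),\tag{2}$$
where $D_i$ is the Bregman divergence of $h_i$. We omit the subscript when $\eta=\mathbf 1$. The energy is nonnegative and vanishes only at $q$. Since $q$ is interior, its sublevel sets are compact subsets of $\operatorname{ri}\mathcal X$.

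Below, a *curve* is a closed, one-dimensional, real analytic submanifold of $\operatorname{ri}\mathcal X$, possibly disconnected or empty.

**Theorem 1 (Generic equilibria).** *Almost every game in $\mathcal H$ has the following properties.*

*(a) The spectrum of $J(q)$ is simple and purely imaginary. If $d$ is odd, $\mathcal E$ is a curve through $q$. If $d$ is even, $\mathcal E$ is the disjoint union of $\{q\}$ and a curve.*

*(b) The energy $E$ is non-constant on each component of the curve.*

*(c) If $d\ge6$, then $J(x)$ has an eigenvalue with positive real part at every $x\in\mathcal E\setminus\{q\}$. If $d$ is also odd, the restriction of $\operatorname{tr}J^3$ to $\mathcal E$ has a simple zero at $q$.*

*Moreover, when $d$ is even, $\mathcal E\ne\{q\}$ on a nonempty open set of games.*

*Sketch of proof.* Away from $q$, identity (1) makes one equilibrium equation redundant, which produces a curve. Since $\operatorname{tr}J=0$, an equilibrium that is not linearly unstable has purely imaginary spectrum, and hence $\operatorname{tr}J^3=\operatorname{tr}J^5=0$. At the center, harmonicity enforces both equations. Elsewhere they are independent once $d\ge6$, so a generic curve misses their common zeros. The full proof is in Appendix A. ∎

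## 4 The extrapolated learning template

Each player chooses an extrapolation coefficient $\lambda_i\in[0,1]$, and $\Lambda$ denotes the corresponding block-scalar matrix. Following [11], FTRL+ is the recursion
$$
\begin{aligned}
x_t&=Q(\eta_ty_t), & \hat v_t&=\Lambda v(x_t)+(I-\Lambda)v(x_{t-1/2}),\\
x_{t+1/2}&=Q\big(\eta_t(y_t+\gamma_t\hat v_t)\big), & y_{t+1}&=y_t+\gamma_tv(x_{t+1/2}),
\end{aligned}\tag{FTRL+}
$$
with the convention $v(x_{1/2})=0$. The case $\Lambda=0$ is optimistic FTRL, and $\Lambda=I$ is its extra-gradient counterpart. We study three policies.

- *Vanishing:* $\eta_t=\mathbf 1$ and $\gamma_t=\gamma t^{-p}$, with $p>0$.
- *Constant:* $\eta_t=\mathbf 1$ and $\gamma_t=\gamma$.
- *Adaptive:* $\gamma_t=\gamma$ and $\eta_{i,t+1}^{-2}=\eta_{i,t}^{-2}+\gamma^2\|v_i(x_{t+1/2})-\hat v_{i,t}\|^2$.

The last is the policy of [11], applied to payoffs scaled by $\gamma$ and with $\eta_1$ left free. Fixed player-specific learning rates can be absorbed into the regularizers. An *initialization* means $x_1$ under the first two policies and the pair $(x_1,\eta_1)$ under the third.

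## 5 Equilibrium selection in harmonic games

**Vanishing step-sizes.** Our main result is global and covers both parities.

**Theorem 2 (Selection of the center).** *Let $d\ge6$. In almost every game in $\mathcal H$, the vanishing policy with $0<\gamma\le1/(5L)$ behaves as follows. If $p\le1/2$, then $x_t\to q$ for almost every $x_1\in\operatorname{ri}\mathcal X$. If $p>1/2$, then $x_t\to q$ only for a null set of $x_1$.*

*Sketch of proof.* It is not enough to exclude convergence to unstable equilibria. An orbit could shuttle between them with ever longer pauses, as happens near an attracting heteroclinic cycle [6], and lose only part of its energy.

Let $\Sigma_T=\sum_{t\le T}\gamma_t^2$. Up to time $T$, the algorithm shrinks volumes by a factor of at most $e^{C\Sigma_T}$. By the Borel–Cantelli lemma, a typical orbit therefore pauses for only $\mathcal O(\Sigma_T/\gamma_T)$ rounds. Each departure costs energy of order $\gamma_T$. Remaining at positive energy would thus cost a multiple of $\sum_t\gamma_t^2/\Sigma_t$, which is infinite. See Appendix C.1. ∎

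**Constant step-sizes.** A fixed amount of extrapolation can stabilize weakly unstable equilibria, and parity now matters.

**Theorem 3 (Constant and adaptive selection).** *For almost every game in $\mathcal H$ and every compact $\mathcal C\subset\operatorname{ri}\mathcal X$, there are $\varepsilon,c,C>0$ with the following property. Run the constant or adaptive policy with $0<\gamma\le\varepsilon$, $x_1\in\mathcal C$ and $\|\eta_1-\mathbf 1\|\le\varepsilon$. Then:*

*(a) For every such initialization, $x_t$ converges to a single equilibrium $x_\infty$.*

*(b) If $d\ge6$ is even, then for almost every such initialization, $x_\infty=q$ and $\|x_t-q\|=\mathcal O(e^{-c\gamma^2t})$.*

*(c) If $d\ge7$ is odd, then for almost every such initialization, $\|x_\infty-q\|\le C\gamma$.*

The implied constant in (b) depends on the orbit. The proof is in Appendix C.2.

**Sharpness.** Say that a policy *misses the center by $r$* if a nonempty open set of initializations leads to equilibria at distance at least $r$ from $q$.

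**Theorem 4 (The threshold).** *The following hold for the constant and adaptive policies.*

*(a) In every balanced format with $d\le5$, there is a nonempty open set of games in $\mathcal H$ in each of which, for some $c>0$ and all small $\gamma$, the policy misses the center by $c$.*

*(b) If $d$ is odd, then in almost every game, for some $c>0$ and all small $\gamma$, the policy misses the center by $c\gamma$.*

*The initializations can be taken with $x_1$ in a compact set independent of $\gamma$, and with $\eta_1$ arbitrarily close to $\mathbf 1$.*

*Sketch of proof.* One eigenvalue vanishes along the equilibrium curve. When $d\le5$, placing the others on the imaginary axis requires at most one equation, which a curve can satisfy robustly. Appendix C.3 does this with explicit games. ∎

## 6 Concluding remarks

From dimension six onward, the Nash continuum of a generic balanced harmonic game has almost no effect on where small-step learning ends. The players recover the center from their own payoff vectors alone.

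Several cases remain open. We do not treat unbalanced formats or large constant step-sizes. Theorem 2 gives no rate, and we prove sharpness of the dimension threshold only for constant step-sizes. Finally, an "almost every" statement does not decide the outcome from one prescribed initialization, such as the default one of [11]. Some exceptional set is unavoidable, since every point of $\mathcal E$ is a rest point.

# Appendices

Positive constants $c,C$ may change from line to line.

## A Equilibrium analysis

### A.1. Coordinates and attainable Jacobians

Put $z=x-q$ and $w_i(z)=m_iv_i(q+z)$. Then $\mathcal H$ is the space of maps $w:\mathcal Z\to\mathcal Z^*$ such that each $w_i$ is independent of $z_i$, is affine in every other block separately, and
$$\langle w(z),z\rangle=0\qquad\text{for all }z.\tag{A.1}$$
This description holds in any bases of the spaces $\mathcal Z_i$, provided $w$ is written in the dual bases. Each of the $d$ coordinates is *owned* by one player. A matrix is *hollow* if its diagonal player blocks vanish.

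The matrix $M=Dw(z)$ is hollow, and differentiating (A.1) gives $w(z)+M^\top z=0$. Hence $w(0)=0$, the matrix $A=Dw(0)$ is skew, and $z^\top M=0$ at every zero of $w$.

Let $G_\eta(x)$ be the block-diagonal matrix with blocks $(m_i/\eta_i)\nabla^2h_i(x_i)$. Since $DQ=(\nabla^2h)^{-1}$,
$$J_\eta\text{ is similar to }MG_\eta^{-1},\qquad dE_\eta=G_\eta z.\tag{A.2}$$
In particular, $\operatorname{tr}J_\eta=0$ everywhere, and $J_\eta(q)$ is similar to a skew matrix for every $\eta$.

Call player $i$ *active* at $x$ if $z_i\ne0$. Coordinates are *adapted to $x$* if $G_{\mathbf 1}(x)=I$ and each active player has exactly one nonzero coordinate, called *radial*. Such coordinates always exist, and in them $J(x)$ is similar to $M$. Write $\mathcal H_z=\{w\in\mathcal H:w(z)=0\}$.

**Lemma A.1.** *(a) If at least two players are active, then $\{Bz:B\text{ skew and hollow}\}=z^\perp$.*

*(b) If at least three players are active, every hollow $M$ with $z^\top M=0$ equals $Dw(z)$ for some $w\in\mathcal H_z$.*

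*Proof.* (a) The inclusion in $z^\perp$ is clear. If $\psi$ annihilates every $Bz$, then $\psi_az_b=\psi_bz_a$ whenever $a$ and $b$ have different owners. Choose two nonzero coordinates of $z$ with different owners. They give the same ratio $\psi_a/z_a$, and every coordinate can be compared with one of them. So $\psi$ is a multiple of $z$.

(b) By linearity, assume that $M$ has a single nonzero column $\psi$, in position $b$. This column lies in $z^\perp$ and vanishes on the block of the owner $k$ of $b$. Apply (a) to the other players to write $\psi=Bz$, where $B$ is skew, hollow, and does not involve player $k$. Then $w(z')=(z'_b-z_b)Bz'$ has the required properties. ∎

**Lemma A.2.** *Let $d\ge6$, let $x=q+z\in\operatorname{ri}\mathcal X$, and set*
$$\mathcal B_z=\{w\in\mathcal H_z:\operatorname{tr}J(x)^3=\operatorname{tr}J(x)^5=0\}.$$
*(a) If at least three players are active, $\mathcal B_z$ has codimension at least two in $\mathcal H_z$.*

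*(b) If $N=3$, exactly one player is inactive, and that player has $d_i=1$, then the codimension is at least one.*

*Proof.* Use coordinates adapted to $x$.

(a) Counting closed walks shows that
$$H(s,t)=\begin{pmatrix}0&t&0&0&s\\ s&0&t&0&0\\ t&s&0&0&0\\0&0&s&0&0\\0&0&0&s&0\end{pmatrix}$$
satisfies $\operatorname{tr}H^3=3t^3$ and $\operatorname{tr}H^5=5s^5+10st^4$.

We will choose five coordinates, labeled $1,\dots,5$, such that only the pairs $\{1,4\}$ and $\{2,5\}$ may share an owner. Placing $H$ on these coordinates, with zeros elsewhere, gives a hollow matrix.

To achieve $z^\top M=0$, consider each nonzero entry $(a,b)$ of $H$ with $a$ radial. Add $-H_{ab}z_a/z_r$ in position $(r,b)$, where $r$ is a radial coordinate outside the five whose owner is not that of $b$. The resulting matrix $M(s,t)$ is hollow and has only five nonzero columns, so $\operatorname{tr}M^k=\operatorname{tr}H^k$ for all $k\ge1$. The choices are made as follows.

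- **$N\ge4$.** Take five coordinates, at most two per player, that avoid some active player, and let $r$ be that player's radial coordinate. This is immediate for $N\ge6$. For $N=5$, some player has $d_i\ge2$, and we avoid a different, active player. For $N=4$, balance and $d\ge6$ give two players with $d_i\ge2$, and at least one of the other two is active.
- **$N=3$, all $d_i\ge2$.** Let $1,4$ be the radial and a non-radial coordinate of player I. Let $5,2$ be the radial and a non-radial coordinate of player II. Let $3$ be a non-radial coordinate of player III. Since $H_{13}=H_{53}=0$, the radial coordinate of III can always serve as $r$.
- **$N=3$, $d_{\rm III}=1$.** Balance and $d\ge6$ give $d_{\rm I}=d_{\rm II}\ge3$. Take $1,4$ non-radial for I, take $2,5$ non-radial for II, and let $3$ be the coordinate of III. Compensate the entry $(3,1)$ with the radial coordinate of II, and $(3,2)$ with that of I.

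By Lemma A.1(b), the matrices $M(s,t)$ lift to a two-dimensional subspace of $\mathcal H_z$. On its complexification, the homogeneous polynomials $\operatorname{tr}M^3$ and $\operatorname{tr}M^5$ vanish together only at the origin. A non-constant common factor on $\mathcal H_z$ would be homogeneous and would have a nontrivial zero on this complex plane. So the two polynomials are coprime, and their common zero set has codimension at least two.

(b) Let $c$ be the coordinate of the inactive player III. Let $a,b$ be non-radial coordinates of I and II, and let $r$ be the radial coordinate of II. The field with nonzero components
$$w_a=z'_b,\qquad w_b=z'_c-z'_a,\qquad w_c=-z'_b+z'_az'_r,\qquad w_r=-z'_az'_c$$
lies in $\mathcal H_z$ and has $\operatorname{tr}M^3=3z_r\ne0$ at $z$. ∎

### A.2. Three model games

With $\ell=z_2+z_5-1$, the following fields satisfy (A.1):
$$
\begin{aligned}
w^{(3)}&=(z_2-z_3,\ z_3-z_1,\ z_1-z_2),\\
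w^{(4)}&=(z_2-z_3+z_4(z_2-1),\ z_3-z_1,\ z_1-z_2,\ -z_1(z_2-1)),\\
w^{(5)}&=(z_2-z_3,\ z_3-z_1,\ z_1-z_2-z_4\ell,\ z_5+z_3\ell,\ -z_4).
\end{aligned}
$$
They are harmonic games when all coordinates have different owners. They remain so if $\{3,4\}$ share an owner in $w^{(4)}$, or if either or both of the pairs $\{1,4\}$, $\{2,5\}$ do in $w^{(5)}$.

Each field vanishes on an arc $z(s)$, listed below. Let $R$ be the matrix of $w^{(3)}$. On the arc of $w^{(4)}$, the matrix $M$ has upper left block $R+se_1e_2^\top$, last row $(0,-1,0,0)$, and zero last column. On the arc of $w^{(5)}$, we have $\ell=(s-1)/(s+1)$ and
$$M=\begin{pmatrix}0&1&-1&0&0\\-1&0&1&0&0\\1&-1&0&-\ell&0\\0&s&\ell&0&1+s\\0&0&0&-1&0\end{pmatrix}.$$
In each case $M$ has corank one at the indicated parameter $s_0$.

| Game | $z(s)$ | $\operatorname{tr}M^3$ | $s_0$ | Spectrum of $M$ on its range at $s_0$ |
|---|---|---|---|---|
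| $w^{(3)}$ | $(s,s,s)$ | $0$ | $1$ | $\pm i\sqrt3$ |
| $w^{(4)}$ | $(1,1,1,s)$ | $3s$ | $0$ | $0,\ \pm i\sqrt3$ |
| $w^{(5)}$ | $\big(s,s,s,0,\frac{s(1-s)}{1+s}\big)$ | $\frac{3s(1-s)}{1+s}$ | $1$ | $\pm i\sqrt2,\ \pm i\sqrt3$ |

For $w^{(5)}$ the corank is also one at $s=0$, since the principal minor on $\{1,2,4,5\}$ equals $1$ there.

These games extend to larger formats. List the coordinates player by player, put $n=\lfloor d/2\rfloor$, and pair $a$ with $a+n$ for $1\le a\le n$. By balance, paired coordinates have different owners. Each pair therefore supports a Matching Pennies field $(z_a,z_b)\mapsto\omega(z_b,-z_a)$ with $\omega>0$.

If $d$ is even, two of the pairs have different sets of owners, because $N\ge3$. These two pairs support $w^{(4)}$. If $d\ge5$ is odd, no player owns three of the coordinates $1,n,n+1,2n,2n+1$, so these support $w^{(5)}$. Adding Matching Pennies on the remaining pairs gives an element of $\mathcal H$, which we call the *padded game*. Padding changes neither the corank of $M$ nor $\operatorname{tr}M^3$.

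### A.3. Proof of Theorem 1

**Step 1: The center.** Use coordinates adapted to $q$. Matching Pennies on all $n$ pairs, with distinct frequencies, gives an $A$ with simple spectrum. The discriminant of $A$ is thus a nonzero polynomial on $\mathcal H$, and the spectrum is simple for almost every game.

If $d$ is even, $A$ is then invertible and $q$ is isolated in $\mathcal E$. If $d$ is odd, $A$ has corank one. Rotate the coordinates, for this argument only, so that $\ker A=\mathbb Re_d$. Near $0$, the equations $w_1=\dots=w_{d-1}=0$ define an analytic arc parametrized by $z_d$. On this arc, (A.1) gives $z_dw_d=0$, so $w_d=0$ as well.

The restriction of $A$ to $\mathcal Z_i$ is an arbitrary $(d-d_i)\times d_i$ matrix, hence generically injective. If $i$ is the only active player, then $w(z)=Az\ne0$. So, generically, every equilibrium other than $q$ has at least two active players.

**Step 2: The curve.** Let $\mathcal I$ be the set of pairs $(w,z)\in\mathcal H\times\mathcal Z$ such that $w(z)=0$ and at least two players are active. By Lemma A.1(a), the evaluation $w\mapsto w(z)$ has range $z^\perp$. Hence $\mathcal I$ is an analytic vector bundle of total dimension $\dim\mathcal H+1$. Its tangent space is given by $\delta w(z)+M\delta z=0$.

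It follows that the projection $\mathcal I\to\mathcal H$ is a submersion exactly where $\operatorname{rank}M=d-1$. By Sard's theorem, almost every fiber is a one-dimensional analytic manifold with tangent space $\ker M$. Together with Step 1, this proves (a).

For even $d$, the projection is a submersion at the padded game and its zero $z(s_0)$, so this zero persists on an open set of games. The linear automorphism
$$w\mapsto w^r,\qquad w^r(z)=r\,w(z/r),\tag{A.3}$$
of $\mathcal H$ moves it into $\operatorname{ri}\mathcal X-q$ for small $r>0$. This proves the last assertion of the theorem. In Steps 3 and 4, we restrict $\mathcal I$ to $q+z\in\operatorname{ri}\mathcal X$.

**Step 3: The energy.** Fix $x$ with all players active, and use adapted coordinates. Let $w\in\mathcal H_z$ have $\ker M=\mathbb R\tau$ with $\tau\neq0$. Then $\operatorname{adj}M$ is a nonzero multiple of $\tau z^\top$. By (A.2), $dE(\tau)=0$ if and only if $\operatorname{tr}\operatorname{adj}M=0$.

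Since every block of $z$ is nonzero, some invertible block-diagonal $D$ satisfies $z^\top D^{-1}\tau\ne0$. The matrix $MD$ is attainable by Lemma A.1(b), and its kernel is $\mathbb RD^{-1}\tau$. So if corank one occurs at all in $\mathcal H_z$, the polynomial $\operatorname{tr}\operatorname{adj}M$ is nonzero on $\mathcal H_z$.

By Fubini's theorem, the points of $\mathcal I$ at which $M$ has corank one and $dE$ vanishes on $\ker M$ form a null set. Apply Fubini again, in countably many submersion charts. For almost every game, this set meets the equilibrium curve in a set of length zero, which proves (b).

**Step 4: Instability.** Let $d\ge6$, and partition $\mathcal I$ according to the set of active players. If the inactive players own $j$ coordinates in total, the corresponding piece has dimension $\dim\mathcal H+1-j$. Its analytic subset $\{\operatorname{tr}J^3=\operatorname{tr}J^5=0\}$ has dimension at most $\dim\mathcal H-1$. This is automatic for $j\ge2$, and follows fiber by fiber from Lemma A.2 for $j\le1$.

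An analytic set is a countable union of submanifolds of at most its dimension [5], so these subsets project to a null set in $\mathcal H$. For almost every game, therefore, no $x\in\mathcal E\setminus\{q\}$ has purely imaginary spectrum. Since $\operatorname{tr}J=0$, some eigenvalue has positive real part.

**Step 5: The simple zero.** Let $d\ge7$ be odd, and use coordinates adapted to $q$. The vector $k$ of signed principal Pfaffians of order $d-1$ is polynomial in $A$, and it spans $\ker A$ when the corank is one. By (A.2),
$$\partial_k\operatorname{tr}J^3(q)=3\operatorname{tr}(A^2\partial_kM)+3\operatorname{tr}(A^3\partial_kG_{\mathbf 1}^{-1}).$$
The last trace vanishes, because $A^3$ is skew and $\partial_kG_{\mathbf 1}^{-1}$ is symmetric. The first is a polynomial on $\mathcal H$. It is nonzero at the padded game, whose arc has $\operatorname{tr}M^3=3s(1-s)/(1+s)$. This completes the proof of (c). ∎

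*Remark A.1.* The payoff vectors span $\mathcal Z$ exactly when the components of $w$ are linearly independent. This holds for almost every game, since it is a rank condition that holds for Matching Pennies on all pairs ($d$ even), for the padded game ($d\ge5$ odd), and for $(z_2z_3,z_1z_3,-2z_1z_2)$ ($d=3$). Assumption 5 of [9] then requires $M$ to be invertible throughout $\mathcal E$. This fails at every equilibrium other than $q$, because $z^\top M=0$, and it fails at $q$ when $d$ is odd.

## B Algorithm analysis

We write $\theta_t=\eta_ty_t$, $\pi_t=v(x_{t-1/2})$, $g_t=v(x_{t+1/2})-\hat v_t$ and $W_t=E_{\eta_t}(x_t)$. We also put
$$\delta_t=\|x_{t+1}-x_{t+1/2}\|^2+\|x_{t+1/2}-x_t\|^2.$$

### B.1. Energy

**Lemma B.1.** *There is $\bar\gamma>0$ such that the following holds for every compact $\mathcal C\subset\operatorname{ri}\mathcal X$ and $x_1\in\mathcal C$. Run the vanishing policy, or run either other policy with $\gamma\le\bar\gamma$ and $\eta_1\in[1/2,2]^N$. Then $x_t$ stays in a compact set $\mathcal K\subset\operatorname{ri}\mathcal X$, the sequences $W_t$ and $\eta_t$ converge, and*
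$$\sum_t\delta_t<\infty,\qquad \sum_t\gamma_t^2\|v(x_t)\|^2<\infty,\qquad \|\eta_\infty-\eta_1\|\le C\gamma^2.$$
*Here $\mathcal K$ and $C$ are uniform over the initializations and, for the constant and adaptive policies, over $\gamma$.*

*Proof.* We use the one-step template inequality of [11, Prop. 1], with the Fenchel couplings bounded below by strong convexity [11, Prop. B.2]. Let $W_{i,t}=D_i(q_i,x_{i,t})/\eta_{i,t}$, let $\kappa_i$ be the strong convexity modulus of $h_i$, and let $\delta_{i,t}$ be player $i$'s part of $\delta_t$. The inequality reads
$$
\begin{aligned}
W_{i,t+1}\le{}&W_{i,t}+\gamma_t\langle v_i(x_{t+1/2}),x_{i,t+1/2}-q_i\rangle+(\eta_{i,t+1}^{-1}-\eta_{i,t}^{-1})\big(h_i(q_i)-\min h_i\big)\\
&+\gamma_t\langle g_{i,t},x_{i,t+1}-x_{i,t+1/2}\rangle-\frac{\kappa_i}{2\eta_{i,t}}\delta_{i,t}.
\end{aligned}
$$
Multiply by $m_i$ and sum over $i$. The first inner products cancel by (1). Since $\eta_{i,t}\le2$, we have $\eta_{i,t+1}^{-1}-\eta_{i,t}^{-1}\le\gamma_t^2\|g_{i,t}\|^2$. Young's inequality and the Lipschitz continuity of $v$ give
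$$W_{t+1}\le W_t+C\gamma_t^2\|g_t\|^2-c\delta_t,\qquad \|g_t\|^2\le C(\delta_t+\delta_{t-1}),\tag{B.1}$$
the latter for $t\ge2$. These constants do not depend on $\mathcal C$ or $\gamma$, and $g_t,\delta_t$ are uniformly bounded.

Choose $\bar\gamma$ so small that, after summation, the $g_t$ terms absorb at most half of the $\delta_t$ terms. If $\gamma_t\le\bar\gamma$ from time $T_0$ on, then
$$W_{T+1}+\frac c2\sum_{t=T_0}^T\delta_t\le W_{T_0}+C.$$
Here $T_0=1$ except under the vanishing policy, where the first $T_0$ scores are uniformly bounded because $v$ is bounded. Since $E(x_t)\le2W_t$, we obtain $\mathcal K$ and the bound $\sum_t(\delta_t+\|g_t\|^2)\le C$. This gives the claims about $\eta_t$, and (B.1) gives convergence of $W_t$.

Finally, $Q^{-1}$ is Lipschitz on compact sets, so $\gamma_t\|\hat v_t\|\le C\delta_t^{1/2}$. The remaining sum is finite because $\|v(x_t)\|\le\|\hat v_t\|+\|g_t\|+C\delta_t^{1/2}$. ∎

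### B.2. Escape from unstable equilibria

Call a real $n\times n$ matrix $B$ *$\nu$-unstable* if there are $\beta>0$ and a symmetric matrix $P$, with $\|P\|\le1$ and at least one positive eigenvalue, such that
$$B^\top P+PB\succeq2\beta P+\nu I.$$

**Lemma B.2.** *(a) If the largest real part of an eigenvalue of $B$ is $a>0$, then $B$ is $\nu$-unstable for some $\nu>0$. If $B$ has an eigenbasis with condition number at most $\chi$, one can take $\nu=a/(n\chi^2)$.*

*(b) If $B$ is $\nu$-unstable and $\|R\|\le\nu/4$, then $B+R$ is $\nu/2$-unstable with the same $P$ and $\beta$.*

*(c) Let $B$ be $\nu$-unstable, let $U$ be a closed ball, and suppose $\gamma_t(\|B\|+\nu/4)^2\le\nu/2$ for $T\le t<T'$. Consider a family of sequences $(\xi_t)_{T\le t\le T'}$ in $U$ whose pairwise differences $\Delta_t$ satisfy*
$$\|\Delta_{t+1}-\Delta_t-\gamma_tB\Delta_t\|\le\tfrac14\gamma_t\nu\|\Delta_t\|.$$
*If their starting points form a compact set, its volume is at most $C\prod_{t=T}^{T'-1}(1+2\beta\gamma_t)^{-1/2}$, where $C$ depends only on $P$ and $U$.*

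*Proof.* (a) Choose $\beta\in(0,a)$ at distance at least $a/(2n)$ from the real part of every eigenvalue. Lyapunov's theorem, applied on the unstable and stable subspaces of $B-\beta I$, gives $P$. In the diagonalizable case, write $B=S^{-1}\operatorname{diag}(\zeta_j)S$ with $\|S\|=1$, and use the quadratic form
$$\Delta\mapsto\sum_j\operatorname{sgn}(\operatorname{Re}\zeta_j-\beta)\,|(S\Delta)_j|^2.$$
Its derivative along $(B-\beta I)\Delta$ equals $2\sum_j|\operatorname{Re}\zeta_j-\beta|\,|(S\Delta)_j|^2\ge a\|\Delta\|^2/(n\chi^2)$.

(b) This follows from $\|R^\top P+PR\|\le\nu/2$.

(c) Write $\Delta_{t+1}=\Delta_t+\gamma_t(B+R_t)\Delta_t$ with $\|R_t\|\le\nu/4$. By (b) and the bound on $\gamma_t$,
$$\Delta_{t+1}^\top P\Delta_{t+1}\ge(1+2\beta\gamma_t)\,\Delta_t^\top P\Delta_t.$$
Fix an eigenvector $e$ of $P$ with eigenvalue $\lambda>0$. If $\Delta_T$ is parallel to $e$, then
$$\lambda\|\Delta_T\|^2\prod_t(1+2\beta\gamma_t)\le(\operatorname{diam}U)^2.$$
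This bounds the diameter of the set of starting points on each line parallel to $e$. Fubini's theorem gives the claim. ∎

### B.3. Attraction

Let $\xi_t=\theta_t$ under the constant policy and $\xi_t=(\theta_t,\eta_t)$ under the adaptive policy. In both cases, $(\xi_t,\pi_t)$ evolves by a smooth autonomous map.

**Lemma B.3.** *Suppose that, near $x^*\in\mathcal E$, the set $\mathcal E$ is a manifold with tangent space $\ker Dv(x^*)$ at $x^*$. Let $J=J_\eta(x^*)$, and let $\bar J$ be the restriction of $J$ to its range. Suppose that $\|J\|\le\chi$, that $\bar J$ has an eigenbasis with condition number at most $\chi$, and that every eigenvalue $\zeta$ of $\bar J$ satisfies*
$$|\operatorname{Re}\zeta|\le\gamma,\qquad 2\operatorname{Re}\zeta\le\gamma\big((\operatorname{Im}\zeta)^2-b\big)\tag{B.2}$$
*for some $b>0$. If $\gamma$ is small in terms of $\chi$ and $b$, then the rest point $(\xi^*,0)$ corresponding to $(x^*,\eta)$ is Lyapunov stable. Moreover, all nearby orbits converge to equilibria at rate $\mathcal O((1-b\gamma^2/4)^t)$.*

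*Proof.* The set $\mathcal F=\{V(\theta)=0,\ \pi=0\}$ consists of rest points and is a manifold near $(\xi^*,0)$. The change in $\eta$ is quadratic in $g$, so it does not enter the linearization. The variables $a=J\,\delta\theta$ and $u=\gamma\eta\,\delta\pi$ parametrize the quotient by the tangent space of $\mathcal F$. In these variables the linearized map is
$$u^+=\gamma\big(a+\gamma J\Lambda a+J(I-\Lambda)u\big),\qquad a^+=a+Ju^+.$$

Let $(a,u)$ be an eigenvector with eigenvalue $\rho$, where $|\rho|\ge1/2$. The first equation gives $\|u\|\le C\gamma\|a\|$, so we may normalize $\|a\|=1$. The second gives $\rho=1+\mathcal O(\gamma)$. Returning to the first, we get $u=\gamma a+\mathcal O(\gamma^2)$, and then $u^+=\gamma a+\gamma^2Ja+\mathcal O(\gamma^3)$. Therefore
$$\rho a=(I+\gamma\bar J+\gamma^2\bar J^2)a+\mathcal O(\gamma^3).$$
Expanding $a$ in the eigenbasis shows that $\rho=1+\gamma\zeta+\gamma^2\zeta^2+\mathcal O(\gamma^3)$ for some eigenvalue $\zeta$ of $\bar J$. By (B.2),
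$$|\rho|^2=1+2\gamma\operatorname{Re}\zeta-\gamma^2(\operatorname{Im}\zeta)^2+\mathcal O(\gamma^3)\le1-b\gamma^2+\mathcal O(\gamma^3).$$
For small $\gamma$, the spectral radius on the quotient is thus at most $1-b\gamma^2/3$.

Choose local coordinates $(\alpha,\psi)$ with $\mathcal F=\{\psi=0\}$. In a suitable norm and a small neighborhood,
$$\|\psi^+\|\le(1-b\gamma^2/4)\|\psi\|,\qquad \|\alpha^+-\alpha\|\le C\|\psi\|.$$
Summing the geometric series proves both claims. ∎

## C Selection analysis

In C.1 and C.2, we fix a game with the properties listed in Theorem 1.

### C.1. Proof of Theorem 2

It suffices to consider $y_1$ in a fixed compact set. By Lemma B.1, all the resulting orbits lie in another compact set.

**Step 1: Volume.** For two orbits in $\mathcal Z$, we claim that $\|\Delta\pi_t\|\le4L\|\Delta y_t\|$. This holds at $t=1$. If it holds at $t$, then $\|\Delta\hat v_t\|\le5L\|\Delta y_t\|$, and $\gamma_t\le1/(5L)$ gives
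$$\|\Delta\pi_{t+1}\|\le2L\|\Delta y_t\|,\qquad \|\Delta y_{t+1}-\Delta y_t\|\le\tfrac25\|\Delta y_t\|.$$
Hence $\|\Delta\pi_{t+1}\|\le\frac{10}3L\|\Delta y_{t+1}\|$, which proves the claim.

It follows inductively that $\Psi_t:y_1\mapsto y_t$ is a diffeomorphism of $\mathcal Z$. Indeed, if $\Psi_t$ is one, then $\hat v_t=\hat V_t(y_t)$ for a smooth, $5L$-Lipschitz map $\hat V_t$ that is bounded uniformly in $t$. Thus
$$y_{t+1}=\phi_t(y_t),\qquad \phi_t(y)=y+\gamma_tV\big(y+\gamma_t\hat V_t(y)\big),$$
and $\phi_t$ is the identity plus a smooth $\frac25$-Lipschitz map. Uniformly on compact sets,
$$D\phi_t=I+\gamma_tDV+\mathcal O(\gamma_t^2).\tag{C.1}$$
Since $\operatorname{tr}DV=0$, we have $\det D\phi_t=1+\mathcal O(\gamma_t^2)$. Also $\det D\phi_t\ge(3/5)^d$. On our set of initial points, therefore,
$$\det D\Psi_T\ge e^{-C\Sigma_T},\qquad \Sigma_T=\sum_{t\le T}\gamma_t^2.\tag{C.2}$$

Suppose that $p>1/2$, so that $\Sigma_T$ is bounded. By (C.2), the initial points with $\|y_T-Q^{-1}(q)\|\le r$ have volume at most $Cr^d$, for every $T$. By Fatou's lemma, the same bound holds for the initial points with $x_t\to q$. Letting $r\to0$ proves the second assertion. From now on, $p\le1/2$.

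**Step 2: Pauses are short.** Let $Q(y^*)\in\mathcal E\setminus\{q\}$. By Theorem 1(c) and Lemma B.2(a), the matrix $B=DV(y^*)$ is $\nu$-unstable for some $\nu>0$. Choose a closed ball $U$ around $y^*$ on which $\|DV-B\|\le\nu/8$. By (C.1), Lemma B.2(c) applies in $U$ at all large times.

For $R>0$, set $n_T=\lceil R\Sigma_T/\gamma_T\rceil$. This is of order $T^{1-p}$ if $p<1/2$, and of order $\sqrt T\log T$ if $p=1/2$. In particular, $n_T=o(T)$. By Lemma B.2(c) and (C.2), for large $T$, the initial points whose orbit lies in $U$ throughout $[T,T+n_T]$ have volume at most
$$C\exp\big(C\Sigma_T-\beta R\Sigma_T/4\big).$$
Since $\Sigma_T\ge\gamma^2\log T$, this is summable in $T$ when $R=R_U$ is large enough.

Countably many such balls have interiors that cover $Q^{-1}(\mathcal E\setminus\{q\})$. By the Borel–Cantelli lemma, almost every orbit has the following property:

$(*)$ For each of these balls $U$ and all large $T$, the orbit is outside $U$ at some time in $[T,T+\lceil R_U\Sigma_T/\gamma_T\rceil]$.

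**Step 3: The energy tends to zero.** Take an orbit with property $(*)$, and suppose that $W_t\to W_\infty>0$. By Theorem 1(a,b) and analyticity, $V$ has finitely many zeros $y^1,\dots,y^k$ on the compact level set $\{E\circ Q=W_\infty\}$. If there are none, $\|V(y_t)\|$ is eventually bounded below, which contradicts Lemma B.1.

Otherwise, choose $r>0$ so that the balls of radius $3r$ around the $y^j$ are disjoint and each lies in one of the balls $U$. Let $R$ be the largest of the corresponding $R_U$, and define $n_T$ with this $R$. By compactness, $\|V(y_t)\|\ge c$ whenever $t$ is large and $y_t$ is at distance at least $r$ from every $y^j$.

For large $T$, the interval $[T,T+n_T]$ contains a time at which the orbit is at distance at least $2r$ from every $y^j$. If not, the orbit would remain near a single $y^j$ throughout the interval, because its steps tend to zero, and this contradicts $(*)$.

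Each step after time $T$ has length at most $\gamma_T\sup\|V\|$. So the distance then stays at least $r$ for $\lfloor r/(\gamma_T\sup\|V\|)\rfloor$ further rounds. This number is below $n_T$ for large $T$, since $\Sigma_T\to\infty$. Hence
$$\sum_{t=T}^{T+2n_T}\gamma_t^2\|V(y_t)\|^2\ge c\gamma_T\qquad\text{for all large }T.$$
As $n_{T'}\le Cn_T$ for $T'\in[T,2T]$, the interval $[T,2T)$ contains at least $cT/n_T$ disjoint windows of this kind. Therefore
$$\sum_{T\le t<2T}\gamma_t^2\|V(y_t)\|^2\ge\frac{c\,T\gamma_T^2}{\Sigma_T}\ge\frac c{\log T}.$$
Summing over $T=2^j$ contradicts Lemma B.1. So $W_\infty=0$, and $x_t\to q$. ∎

### C.2. Proof of Theorem 3

Let $\mathcal K$ be as in Lemma B.1. By shrinking $\varepsilon$, we can keep all the $\eta_t$ as close to $\mathbf 1$ as needed.

**Step 1: Convergence to a point.** Only finitely many components of the equilibrium curve meet $\mathcal K$. By Theorem 1(b), each contains two points with different values of $E$, and hence with different values of $E_\eta$ for $\eta$ near $\mathbf 1$. By analyticity, every level set of $E_{\eta_\infty}$ meets $\mathcal E\cap\mathcal K$ in a finite set.

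By Lemma B.1, the limit set of $x_t$ lies in one such finite set. It is also connected, because $\|x_{t+1}-x_t\|\to0$. This proves (a).

**Step 2: Differences of orbits.** The update can be written as
$$\xi_{t+1}=\xi_t+\gamma\,\Phi(\xi_t,\pi_t,\gamma),\qquad \pi_{t+1}=\Pi(\xi_t,\pi_t,\gamma),$$
where $\Phi$ and $\Pi$ are smooth, including at $\gamma=0$. At $\gamma=0$ they equal $f(\xi)=(\eta V(\theta),0)$ and $V(\theta)$, respectively. Under the constant policy, the second component of $f$ is omitted. On a compact convex set containing all our orbits, $\Phi-f$ and $\Pi-V$ are therefore $\mathcal O(\gamma)$-Lipschitz.

If two orbits $\xi_t,\xi'_t$ satisfy $\|\Delta\pi_t\|\le4L\|\Delta\xi_t\|$, then for small $\gamma$,
$$\big\|\Delta\xi_{t+1}-\Delta\xi_t-\gamma\big(f(\xi_t)-f(\xi'_t)\big)\big\|\le C\gamma^2\|\Delta\xi_t\|,\qquad \|\Delta\xi_{t+1}\|\ge\tfrac12\|\Delta\xi_t\|.\tag{C.3}$$
Also $\|\Delta\pi_{t+1}\|\le2L\|\Delta\xi_t\|\le4L\|\Delta\xi_{t+1}\|$. Since $\Delta\pi_1=0$, (C.3) holds for all $t$.

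**Step 3: Quantitative instability.** Let $d\ge6$. At a state with $x\in\mathcal E$, we have $Df=\operatorname{diag}(J_\eta(x),0)$. We claim that this matrix is $c\|x-q\|$-unstable for all $x\in(\mathcal E\cap\mathcal K)\setminus\{q\}$ and all $\eta$ near $\mathbf 1$.

Points near $q$ occur only when $d$ is odd. We have $\operatorname{tr}J_\eta(q)^3=0$ for every $\eta$, so Theorem 1(c) gives $|\operatorname{tr}J_\eta(x)^3|\ge c\|x-q\|$ for $(x,\eta)$ near $(q,\mathbf 1)$. Each eigenvalue satisfies $|\operatorname{Re}(\zeta^3)|\le3|\zeta|^2|\operatorname{Re}\zeta|$, and the real parts sum to zero. So the largest real part is at least $c\|x-q\|$. Since $J(q)$ has simple spectrum, these matrices have eigenbases with bounded condition number, and Lemma B.2(a) applies.

Outside this neighborhood of $q$, the claim follows from Theorem 1(c), Lemma B.2(a,b) and compactness.

**Step 4: Avoidance.** By (C.3) and Step 3, there is $C_0$, independent of $\gamma$, such that Lemma B.2(c) applies in a small ball around each such state with $\|x-q\|>C_0\gamma$. Cover these states by the interiors of countably many of the balls.

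Fix one ball $U$ and a time $T$. The time-$T$ states of the orbits that remain in $U$ from $T$ onward form a compact set. Letting $T'\to\infty$ in Lemma B.2(c) shows that this set is null. By (C.3), $\xi_1$ is a Lipschitz function of $\xi_T$, so the corresponding initializations are null too.

Taking the union over $U$ and $T$, we get $\|x_\infty-q\|\le C_0\gamma$ almost everywhere. This proves (c).

If $d$ is even, $q$ is isolated in $\mathcal E$, so $x_\infty=q$ once $\varepsilon$ is small. The matrix $J_{\eta_\infty}(q)$ has simple imaginary eigenvalues, bounded away from zero. Thus (B.2) holds with a fixed $b$, and Lemma B.3 gives the rate in (b). ∎

### C.3. Proof of Theorem 4

In each case we find, for every small $\gamma$, an equilibrium to which Lemma B.3 applies with $\eta=\mathbf 1$ and with $\chi,b$ independent of $\gamma$. Since $\pi_1=0$, all initializations close enough to this equilibrium then lead to equilibria as close to it as we wish.

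**Part (a).** Use coordinates adapted to $q$. Every balanced format with $d\le5$ supports the game $w^{(d)}$. The projection in Step 2 of A.3 is a submersion at $(w^{(d)},z(s_0))$. So a short compact arc of zeros around $z(s_0)$ persists, and varies continuously, for all games near $w^{(d)}$.

Now apply the rescaling (A.3). It shrinks the arcs by a factor $r$ and preserves $M$, while $G_{\mathbf 1}=I+\mathcal O(r)$ on the shrunken arcs. For small fixed $r$, we obtain an open set of games, each with a compact arc in $\mathcal E\setminus\{q\}$ along which:

- $J$ has corank one;
- the eigenvalues of $\bar J$ are within $1/10$ of those in the table of A.2, and hence simple;
- $\operatorname{tr}J^3$ takes both signs, if $d\in\{4,5\}$.

Compactness gives a uniform $\chi$ along the arc. Since $\operatorname{tr}\bar J=0$, there are three cases.

- **$d=3$.** The two eigenvalues are conjugate and sum to zero, so they are purely imaginary. Choose any point of the arc.
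- **$d=4$.** The eigenvalues are $-2\sigma$ and $\sigma\pm i\omega$, with $\omega^2>2$. Here $\operatorname{tr}J^3=-6\sigma(\sigma^2+\omega^2)$, so $\sigma$ takes both signs. For small $\gamma$, choose a point with $\sigma=\gamma/2$.
- **$d=5$.** The eigenvalues are $\sigma\pm i\omega_1$ and $-\sigma\pm i\omega_2$, with $1<\omega_1<\omega_2$. Here $\operatorname{tr}J^3=6\sigma(\omega_2^2-\omega_1^2)$, so $\sigma$ takes both signs. Choose a point with $\sigma=0$.

In every case (B.2) holds with $b=1$. The arc is at positive distance from $q$ and does not depend on $\gamma$, which proves (a).

**Part (b).** By Theorem 1(a), for $c>0$ and small $\gamma$, there is $x^*\in\mathcal E$ with $\|x^*-q\|=2c\gamma$. The Jacobian has corank one there, and the eigenvalues of $\bar J$ are within $\mathcal O(c\gamma)$ of the nonzero eigenvalues of $J(q)$. Let $\omega$ be the smallest modulus of the latter. If $c$ is small enough, (B.2) holds with $b=\omega^2/2$ for all small $\gamma$. ∎
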